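\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\SV}{\Sigma_V}
\newcommand{\SE}{\Sigma_E}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Refine}{\mathsf{Refine}}

\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\SetKwProg{Proc}{Procedure}{:}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\sloppy

\title{A Simple Algorithm for Computing\\ Crisp Bisimulations of Finite Fuzzy Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuzzy labeled graphs are a common representation of fuzzy automata, fuzzy transition systems and fuzzy interpretations in description logics. Minimizing such a structure calls for the partition given by its largest crisp bisimulation. Nguyen and Tran proved that, for a finite graph with label sets of bounded size, this partition can be computed in time $O((m\log l+n)\log n)$. Here $n$ counts the vertices, $m$ the nonzero edges and $l\ge 2$ bounds the number of distinct edge degrees. We give a short, self-contained proof of their theorem. Our algorithm stores one partition, puts each split of a block into a queue, and processes each split once. Its correctness follows by induction on the splits, and it needs only arrays and linked lists. The factor $\log l$ comes from a single sorting step. Changing that step lowers the time to $O((m+n)\log n)$. The same method gives this bound in the setting with counting successors. All bounds are for label sets of bounded size and a random-access machine that compares two degrees in constant time.
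\end{abstract}

\section{Introduction}
\label{sec:intro}

In a fuzzy automaton, a fuzzy transition system or a fuzzy interpretation, the connections between states hold to degrees between 0 and 1. Each of these structures can be viewed as a fuzzy labeled graph. A crisp bisimulation of such a graph relates vertices that have the same labels and can answer each other's edges. An edge is answered by an edge with the same label and at least the same degree that leads to a related vertex~\cite{CaoCK11,NguyenTran}. The largest crisp bisimulation is an equivalence relation, and merging its classes reduces the structure without changing its behavior.

This article is about computing these classes quickly, by a method that is easy to verify.

\subsection{Related Work}

Fast partition refinement goes back to Hopcroft~\cite{Hopcroft71}, who minimized deterministic automata by processing only the smaller part of a split block. Paige and Tarjan~\cite{PaigeT87} extended the idea to bisimulations of crisp graphs with $n$ vertices and $m$ edges, obtaining the time $O((m+n)\log n)$. They maintain a second, coarser partition and repeatedly divide one of its compound blocks. Valmari~\cite{Valmari10} treated transition systems with arbitrarily many labels. Algorithms of the same order are known when successors are counted or weights are added~\cite{CardonC82,PaigeT87,ValmariF10}.

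For fuzzy graphs with $l$ distinct edge degrees and label sets of bounded size, Nguyen and Tran~\cite{NguyenTran} obtained the time $O((m\log l+n)\log n)$. With counting successors, their bound is $O((m\log m+n)\log n)$. Their article also surveys the earlier, slower algorithms for fuzzy structures. The first of the two algorithms has since been used for nondeterministic fuzzy transition systems~\cite{Nguyen24}, and its bound is the one quoted in the recent overview in~\cite{Nguyen26}.

The problem can also be seen as minimization of a system with weights in the monoid $\tuple{[0,1],\max,0}$. Deifel {\em et al.}~\cite{DeifelMSW19} handled arbitrary commutative monoids with a generic coalgebraic version of the Paige--Tarjan algorithm, in time $O(m\log^2 m)$ for $m\ge n$. Jacobs and Wi{\ss}mann~\cite{JacobsW} gave a simpler generic algorithm that keeps a single partition. It recomputes the whole successor structure of each affected vertex, so its time bound contains the maximum out-degree as a factor. Sanada {\em et al.}~\cite{Sanada} analyzed algorithms of this kind through the tree formed by the history of the blocks.

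\subsection{Motivation and Our Contributions}

Most of the work in~\cite{NguyenTran} lies in organizing the splits. For every edge label there is a second partition, with lists of its simple and compound blocks. Ordered maps record the degrees of the edges going to these blocks. Further ordered maps divide a block into many parts at once, which is justified by a stability invariant that links the partitions.

We show that this organization is unnecessary. Our algorithm splits a block into two parts, puts the pair of parts into a queue, and later examines the edges entering the smaller part. It does not matter whether the parts have been split again in the meantime. No stability invariant is maintained: stability is proved once, for the final partition. For finite fuzzy graphs with label sets of bounded size, and with degrees compared in constant time, we obtain the following.
\begin{itemize}
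\item A short proof of the bound $O((m\log l+n)\log n)$ of~\cite{NguyenTran} (Theorems~\ref{thm:correct} and~\ref{thm:main}). The only result used without proof is the running time of merge sort.
\item The bound $O((m+n)\log n)$, by a change in one step (Theorem~\ref{thm:fast}). To our knowledge, this bound is new for fuzzy graphs.
\item The bound $O((m+n)\log n)$ with counting successors (Theorem~\ref{thm:counting}), which implies the second result of~\cite{NguyenTran}. In view of~\cite{CardonC82,PaigeT87,ValmariF10}, we do not claim this bound as new.
\end{itemize}

Several ingredients are borrowed. The smaller-part rule is Hopcroft's. Refining by both parts of a split while scanning only one, with the help of a record shared by the edges from a vertex to a block, is due to Paige and Tarjan. The description of bisimulations by maximal degrees is the one in~\cite{NguyenTran}, and we reprove what we need of it. Storing blocks as array segments and handling new blocks in the order of their creation follows Valmari's algorithm for deterministic automata~\cite{Valmari12}. The telescoping of costs of the form $k\log(s/k)$, used for Theorem~\ref{thm:fast}, is familiar from the merging of sorted lists (cf.~\cite{BrownT79}).

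\subsection{The Structure of This Work}

Section~\ref{sec:prel} fixes the definitions and assumptions. Section~\ref{sec:skeleton} states the algorithm and shows that it is correct. Section~\ref{sec:impl} implements it and proves the two time bounds. Section~\ref{sec:counting} treats counting successors, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}

A (finite) {\em fuzzy graph} $G=\tuple{V,E,L,\SV,\SE}$ consists of finite sets $V$, $\SV$ and $\SE$ of vertices, vertex labels and edge labels, together with functions $E:V\times\SE\times V\to[0,1]$ and $L:V\to(\SV\to[0,1])$. A triple $\tuple{x,r,y}$ with $E(x,r,y)>0$ is an {\em edge}, or an {\em $r$-edge}, with {\em origin} $x$ and {\em degree} $E(x,r,y)$. It {\em enters} $y$ and every set that contains $y$.

A (crisp) {\em bisimulation} of $G$ is a non-empty relation $Z\subseteq V\times V$ such that, whenever $Z(x,x')$ holds and $r\in\SE$,
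\begin{align}
& L(x)=L(x'), \label{eq:b1}\\
& \text{if $E(x,r,y)>0$, then $E(x,r,y)\le E(x',r,y')$ for some $y'$ with $Z(y,y')$,} \label{eq:b2}\\
& \text{if $E(x',r,y')>0$, then $E(x',r,y')\le E(x,r,y)$ for some $y$ with $Z(y,y')$.} \label{eq:b3}
\end{align}
The members of a partition of $V$ are called {\em blocks}. A partition {\em corresponds to} the relation of lying in the same block. We want a partition that corresponds to the largest bisimulation of~$G$. Its existence will follow from Theorem~\ref{thm:correct}.

Let $n=|V|\ge2$ and let $m$ be the number of edges. Let $l$ be the number of distinct degrees of edges, or 2 if that number is smaller. As in~\cite{NguyenTran}, $|\SV|$ and $|\SE|$ are bounded by a constant, so $m=O(n^2)$. The input lists the vertices with their labels and the edges with their degrees. Time and space refer to the usual random-access machine, in which a degree occupies one cell and two degrees are compared in constant time. Logarithms are to base~2.

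\section{The Skeleton of the Algorithm}
\label{sec:skeleton}

For $r\in\SE$, $Y\subseteq V$ and $x\in V$, put
\[ \mu_{r,Y}(x)=\max\{E(x,r,y)\mid y\in Y\}, \qquad\text{where } \max\emptyset=0. \]
Call a function $f$ on $V$ {\em invariant} if $f(x)=f(x')$ whenever $\tuple{x,x'}$ belongs to some bisimulation. Call a subset of $V$ {\em closed} if its characteristic function is invariant. The sets $\emptyset$ and $V$ are closed. So are intersections and differences of closed sets, and preimages under invariant functions.

\begin{lemma}\label{lem:basic}\mbox{}
\begin{enumerate}
\item $L$ is invariant, and so is $\mu_{r,Y}$ for every $r\in\SE$ and every closed set $Y$.
\item Let $\bbP$ be a partition of $V$. If $L$ and all $\mu_{r,Y}$ with $r\in\SE$ and $Y\in\bbP$ are constant on each block of $\bbP$, then $\bbP$ corresponds to a bisimulation.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first assertion, let $Z$ be a bisimulation with $Z(x,x')$. Then $L(x)=L(x')$ by~\eqref{eq:b1}. If $\mu_{r,Y}(x)=E(x,r,y)>0$ with $y\in Y$, then the vertex $y'$ given by~\eqref{eq:b2} lies in $Y$, because $Y$ is closed. Hence $\mu_{r,Y}(x)\le\mu_{r,Y}(x')$, which also holds if $\mu_{r,Y}(x)=0$. The reverse inequality follows in the same way from~\eqref{eq:b3}.

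For the second assertion, let $x$ and $x'$ share a block. Condition~\eqref{eq:b1} holds by assumption. If $E(x,r,y)>0$ and $Y$ is the block of $y$, then $E(x,r,y)\le\mu_{r,Y}(x)=\mu_{r,Y}(x')=E(x',r,y')$ for some $y'\in Y$. This gives~\eqref{eq:b2}, and~\eqref{eq:b3} follows by symmetry.
\end{proof}

Algorithm~\ref{alg:main} keeps a partition $\bbP$ and a first-in first-out queue $Q$. When a block is split into a smaller part $A$ and a larger part $B$, the pair $\tuple{A,B}$ joins the queue. The sets in a pair stay fixed, even if they later cease to be blocks. When the pair is processed, the vertices with an edge entering $A$ are classified by their maximal degrees into $A$ and into $B$. The artificial pair $\tuple{V,\emptyset}$ starts the process.

\begin{algorithm}[t]
\caption{$\mathsf{BisimulationByQueue}$\label{alg:main}}
\Input{a fuzzy graph $G=\tuple{V,E,L,\SV,\SE}$.}
\Output{the classes of the largest bisimulation of $G$.}
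\BlankLine
$\bbP:=\{V\}$, and let $Q$ contain the single pair $\tuple{V,\emptyset}$\;
$\Refine(V,L)$\;
\While{$Q$ is not empty}{
  remove the first pair $\tuple{A,B}$ from $Q$\;
  \ForEach{$r\in\SE$}{
    $X:=\{x\in V\mid \mu_{r,A}(x)>0\}$\label{line:X}\;
    $\Refine(X,\mu_{r,A})$, $\Refine(X,\mu_{r,B})$\label{line:refine}\;
  }
}
\Return $\bbP$\;
\BlankLine
\Proc{$\Refine(X,f)$}{
  \ForEach{non-empty set $S$ of the form $\{x\in X\mid f(x)=c\}$}{
    \ForEach{$Y\in\bbP$ with $\emptyset\ne Y\cap S\ne Y$}{
      name the sets $Y\cap S$ and $Y\setminus S$ as $Y_1$ and $Y_2$, so that $|Y_1|\le|Y_2|$\;
      replace $Y$ in $\bbP$ by $Y_1$ and $Y_2$, and append $\tuple{Y_1,Y_2}$ to $Q$\;
    }
  }
}
\end{algorithm}

\begin{example}\label{ex:run}
Let $V=\{a,b,c,u,v,w\}$ and $\SE=\{r\}$, and let $L$ take one value at $a$ and another value at all remaining vertices. Each of $u$, $v$ and $w$ has an edge of degree 1 to $a$. The other edges are given by $E(u,r,b)=0.5$, $E(v,r,b)=E(w,r,b)=0.7$ and $E(w,r,c)=0.2$.
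\begin{itemize}
\item The call $\Refine(V,L)$ splits $V$ into $\{a\}$ and $V\setminus\{a\}$.
\item For the pair $\tuple{V,\emptyset}$ we have $X=\{u,v,w\}$, and $V\setminus\{a\}$ is split into $\{b,c\}$ and $\{u,v,w\}$.
\item The next pair has $A=\{a\}$ and $B=V\setminus\{a\}$, which is no longer a block. Again $X=\{u,v,w\}$. The function $\mu_{r,A}$ is constant on $X$, but $\mu_{r,B}$ separates $u$ from $v$ and $w$.
\item The last two pairs cause no split. The result is $\{\{a\},\{b,c\},\{u\},\{v,w\}\}$.
\end{itemize}
\end{example}

\begin{theorem}\label{thm:correct}
For every finite fuzzy graph $G$, Algorithm~\ref{alg:main} terminates and returns a partition that corresponds to the largest bisimulation of $G$.
\end{theorem}

\begin{proof}
There are at most $n-1$ splits, so at most $n$ pairs enter $Q$ and the algorithm terminates.

Every block ever formed is closed, by induction on time. Indeed, each set in a pair taken from $Q$ is empty or was formed earlier as a block. By Lemma~\ref{lem:basic}(1), every call $\Refine(X,f)$ therefore has a closed $X$ and an invariant $f$. Hence $S$, $Y\cap S$ and $Y\setminus S$ are closed. It follows that the relation corresponding to the final partition contains every bisimulation.

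It remains to show that this relation is a bisimulation. Fix $x$ and $x'$ in the same final block. No set $S$ has separated them, so for every call $\Refine(X,f)$,
\begin{equation}\label{eq:star}
\text{either $x,x'\notin X$, or $x,x'\in X$ and $f(x)=f(x')$.}
\end{equation}
In particular, $L(x)=L(x')$. Fix $r\in\SE$ and call a set $Y$ {\em good} if $\mu_{r,Y}(x)=\mu_{r,Y}(x')$. Consider the statements~\ref{line:X} and~\ref{line:refine} for $r$ and any pair $\tuple{A,B}$. If $x,x'\in X$, then $A$ and $B$ are good by~\eqref{eq:star}. Otherwise, $\mu_{r,A}$ vanishes at both vertices, and so $\mu_{r,B}$ agrees with $\mu_{r,A\cup B}$ at both. In either case,
\begin{equation}\label{eq:good}
\text{$A$ is good, and if $A\cup B$ is good, then so is $B$.}
\end{equation}
The first pair shows that $V$ is good. Every split is processed as a pair, so by~\eqref{eq:good} both parts of a good block are good. Thus all final blocks are good, and Lemma~\ref{lem:basic}(2) applies.
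\end{proof}

\section{Implementation Details and Complexity Analysis}
\label{sec:impl}

We now show how to process a pair $\tuple{A,B}$ without scanning $B$ or the edges that enter it.

\subsection{Data Structures}

\paragraph{Grouping.}
A list of $k$ items with keys in $\{0,\ldots,m+n\}$ can be divided into sublists of equal keys in time $O(k)$, keeping the order within each sublist. Append each item to the bucket of its key, note which buckets are used, and then empty those buckets. One array of buckets serves for the whole run. We call this operation {\em grouping}.

\paragraph{The partition and the queue.}
The vertices are kept in an array in which every block occupies a segment. Blocks have numbers from $\{1,\ldots,n\}$. We store the ends of the segment of each block, and the position and block number of each vertex. Vertices will be swapped only within a current block. Hence a set that was once a block occupies the same segment forever, and a pair $\tuple{A,B}$ in $Q$ is represented by the two ends of the segment of $A$.

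\paragraph{Bundles.}
The {\em bundle} $[x,r,Y]$ is the list of $r$-edges with origin $x$ that enter $Y$, in non-increasing order of degree. Thus $\mu_{r,Y}(x)$ is the degree of its first edge, or 0 if it is empty. A bundle is stored as a doubly linked list whose edges point to its header. The set $Y$ is not recorded, and empty bundles are discarded.

\subsection{Initialization}

By sorting, we replace each edge degree by its rank in $\{1,\ldots,m\}$ and each $L(x)$ by its lexicographic rank in $\{1,\ldots,n\}$, with equal values receiving equal ranks. This does not affect the algorithm, which only compares these values. We also list, for each $y\in V$ and $r\in\SE$, the $r$-edges entering $y$. All this takes time $O((m+n)\log n)$.

\subsection{The Steps of the Algorithm}

\begin{lemma}\label{lem:refine}
Given a list of the vertices of $X$ with their values $f(x)\in\{0,\ldots,m+n\}$, the call $\Refine(X,f)$ takes time $O(1+|X|)$.
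\end{lemma}

\begin{proof}
Group $X$ by $f$ to obtain the sets $S$. For each $S$ in turn, group it by block number to obtain the non-empty sets $Y\cap S$. If $|Y\cap S|<|Y|$, swap the vertices of $Y\cap S$ to the front of the segment of $Y$ and cut the segment behind them. The part $Y_2$ keeps the number of $Y$, and the vertices of $Y_1$ get a new number. Since $|Y_1|\le|Y\cap S|$, this costs $O(|Y\cap S|)$.
\end{proof}

The arguments of $\Refine$ are read from the bundles, for which we maintain the following invariant.
\begin{quote}
After a pair has been processed, the stored bundles are the non-empty $[x,r,Y]$ such that $Y$ was a block of $\bbP$ just after that pair entered $Q$.
\end{quote}
Pairs leave $Q$ in the order of the splits. Hence, when a pair $\tuple{A,B}$ other than the first is removed, the non-empty bundles $[x,r,A\cup B]$ are among those stored. For a pair $\tuple{A,B}$ and a label $r$, we proceed as follows.
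\begin{enumerate}[(a)]
\item Scan $A$ and collect the $r$-edges entering it.
\item Sort these edges in non-increasing order of degree.
\item Group them by origin. The origins form $X$, and the group of $x$ lists the edges of $[x,r,A]$ in the right order.
\item For each $x\in X$, unlink the edges of its group from their common bundle $[x,r,A\cup B]$, which thereby becomes $[x,r,B]$, and link them into a new bundle $[x,r,A]$. Read $\mu_{r,A}(x)$ and $\mu_{r,B}(x)$ from these two bundles. (For the first pair, there is nothing to unlink and $\mu_{r,B}(x)=0$.)
\item Make the two calls of $\Refine$.
\end{enumerate}
For $x\notin X$, the list $[x,r,A\cup B]$ already equals $[x,r,B]$. So the invariant holds once all labels have been handled.

\subsection{Complexity Analysis}
\label{sec:analysis}

Let $k$ be the number of edges collected in step~(a). Since $|X|\le k$, Lemma~\ref{lem:refine} shows that steps (a), (c), (d) and (e) take time $O(|A|+k)$.

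Whenever a vertex falls into the smaller part of a split, the size of its block is at least halved. Counting $\tuple{V,\emptyset}$ too, a vertex therefore lies in $A$ for at most $1+\log n$ pairs $\tuple{A,B}$. Consequently, each edge is collected at most $1+\log n$ times, and
\begin{equation}\label{eq:rest}
\text{all work outside step (b) takes time $O((m+n)\log n)$.}
\end{equation}

For step~(b), group the $k$ edges by degree and order the at most $\min(k,l)$ groups by merge sort. This takes time $O(k\log l)$, which adds up to $O(m\log l\log n)$. Each edge lies in at most one stored bundle and each pair takes constant space, so the total space is linear. Together with Theorem~\ref{thm:correct}, this proves the main theorem of Nguyen and Tran~\cite{NguyenTran}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:prel}, the partition corresponding to the largest bisimulation of a finite fuzzy graph can be computed in time $O((m\log l+n)\log n)$ and space $O(m+n)$.
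\end{theorem}

\subsection{Removing the Dependence on the Number of Degrees}

Step~(b) sorts edges that have been sorted before. Remembering the earlier order gives a better bound.

\begin{theorem}\label{thm:fast}
Under the assumptions of Section~\ref{sec:prel}, the partition corresponding to the largest bisimulation of a finite fuzzy graph can be computed in time $O((m+n)\log n)$ and space $O(m+n)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:rest}, it suffices to carry out all steps~(b) in time $O((m+n)\log n)$. For the first pair, use merge sort, which costs $O(m\log n)$. After every sort, write on each edge of the sorted list the length of that list and the position of the edge in it, counted from~0.

Consider a later pair $\tuple{A,B}$ and a label $r$ for which $k\ge1$ edges are collected. A block formed before $A$ either contains $A$ or is disjoint from it. Hence the $k$ edges were last sorted together, for the latest earlier pair whose first set contains $A$. Let $s\ge k$ be the length of that sorted list. The edges carry distinct positions from $\{0,\ldots,s-1\}$, and sorting them by position also sorts them by degree.

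Put $w=\lceil s/k\rceil\le 2s/k$ and place the edge with position $p$ in the bucket $\lfloor p/w\rfloor\in\{0,\ldots,k-1\}$. Each bucket receives at most $w$ edges. Sorting each bucket by merge sort and concatenating the $k$ buckets takes time $O(k(1+\log(s/k)))$. We charge $1+\log(s/k)$ to each of the $k$ edges.

Now fix an edge, and let $k_0,\ldots,k_t$ be the lengths of the successive sorted lists that contain it. Then $t\le\log n$ and $k_0\le n^2$, so its total charge is
\[ \sum_{i=1}^{t}\Bigl(1+\log\frac{k_{i-1}}{k_i}\Bigr)=t+\log\frac{k_0}{k_t}\le 3\log n. \]
Summing over the edges gives $O(m\log n)$. The additional space is $O(m)$.
\end{proof}

\section{Crisp Bisimulations with Counting Successors}
\label{sec:counting}

Following~\cite{NguyenTran}, we call a non-empty relation $Z\subseteq V\times V$ an {\em s-bisimulation} if it has the following property. Whenever $Z(x,x')$ holds, $L(x)=L(x')$ and, for each $r\in\SE$, there is a bijection
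\[ h:\{y\mid E(x,r,y)>0\}\to\{y'\mid E(x',r,y')>0\} \]
with $Z(y,h(y))$ and $E(x,r,y)=E(x',r,h(y))$ for all $y$ in its domain. In this section, ``invariant'' and ``closed'' refer to s-bisimulations. The role of the maxima is taken by the counts
\[ \nu_{r,d,Y}(x)=|\{y\in Y\mid E(x,r,y)=d\}| \qquad (r\in\SE,\ d>0,\ Y\subseteq V). \]

\begin{lemma}\label{lem:counting}
Lemma~\ref{lem:basic} holds for s-bisimulations, with the functions $\nu_{r,d,Y}$ (for all $d>0$) in place of $\mu_{r,Y}$.
\end{lemma}

\begin{proof}
$L$ is invariant by definition. If $Y$ is closed, then $h$ preserves degrees and satisfies $y\in Y$ iff $h(y)\in Y$. Hence $\nu_{r,d,Y}(x)=\nu_{r,d,Y}(x')$.

For the second assertion, let $x$ and $x'$ share a block and fix $r$. For each $Y\in\bbP$ and $d>0$, the sets counted by $\nu_{r,d,Y}(x)$ and $\nu_{r,d,Y}(x')$ have the same size, so we can choose a bijection between them. The union of these bijections is the required $h$.
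\end{proof}

We modify Algorithm~\ref{alg:main} by replacing the statements~\ref{line:X} and~\ref{line:refine} with the following one:
\begin{quote}
for each degree $d$ of an $r$-edge entering $A$, call $\Refine(\{x\mid\nu_{r,d,A}(x)>0\},\,\nu_{r,d,A})$.
\end{quote}
On the graph of Example~\ref{ex:run}, the modified algorithm also separates $v$ from $w$, because only $w$ has an edge of degree $0.2$.

\begin{theorem}\label{thm:counting}
Under the assumptions of Section~\ref{sec:prel}, the modified algorithm computes the partition corresponding to the largest s-bisimulation of a finite fuzzy graph in time $O((m+n)\log n)$ and space $O(m+n)$.
\end{theorem}

\begin{proof}
Termination and the closedness of all blocks follow as in Theorem~\ref{thm:correct}, now from Lemma~\ref{lem:counting}. Fix $x$ and $x'$ in the same final block. Then~\eqref{eq:star} holds, so $L(x)=L(x')$. Fix $r$ and $d>0$, and call $Y$ good if $\nu_{r,d,Y}(x)=\nu_{r,d,Y}(x')$. In every pair $\tuple{A,B}$, the set $A$ is good: either both counts are 0, or the call for $d$ is made and~\eqref{eq:star} applies. Since $\nu_{r,d,B}=\nu_{r,d,A\cup B}-\nu_{r,d,A}$, we obtain~\eqref{eq:good}. As before, all final blocks are good, so the result corresponds to an s-bisimulation by Lemma~\ref{lem:counting}.

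To implement the new statement, collect the $k$ edges with label $r$ that enter $A$, group them by degree, and group each resulting list by origin. The sizes of the final groups are the nonzero values of the functions $\nu_{r,d,A}$. Neither bundles nor step~(b) are needed. By Lemma~\ref{lem:refine}, the statement takes time $O(|A|+k)$, and the bounds follow as in Section~\ref{sec:analysis}.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have reproved the theorem of Nguyen and Tran with an algorithm that queues its own splits and processes each of them once. Correctness rests on one observation: a vertex with no edge into one part of a split block has the same maximal degree into the other part as into the whole block. The running time rests on the halving of blocks and on keeping the edges from a vertex to a block in a sorted list.

For finite graphs with label sets of bounded size and degrees compared in constant time, the method runs in time $O((m+n)\log n)$, with or without counting successors. This is the bound of Paige and Tarjan for crisp graphs, and the conclusions of~\cite{NguyenTran} raise the question whether it can be reached for fuzzy ones. Our results are worst-case bounds; we have not compared the algorithm experimentally with the programs of~\cite{NguyenTran}.

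\end{document}
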